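# Minimax Level Set Estimation in Permuted Bi-Isotonic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions in crowdsourcing and in tournaments often depend only on which success probabilities exceed a threshold. We study this level set problem for an $n\times d$ matrix that is monotone after unknown permutations of its rows and columns. Each entry is sampled $\lambda$ times on average, and mistakes within a tolerance $h$ of the threshold are not counted. Graf, Carpentier and Verzelen proved a lower bound of order $(n+d)/(\lambda h^2)$ on the expected number of mistakes, and gave a polynomial-time estimator within a factor $\log^{7/2}(nd)$ of it. We close this gap. Our algorithm attains the lower bound up to a universal constant, runs in near-linear time, and needs only four moments of the noise. The analysis shows that sorting by noisy sums causes substantial errors only where many rows and many columns are nearly tied, and that each row or column can be charged for this just once. We also obtain logarithm-free guarantees for an unknown tolerance, for the two permutations, and for matrices with a known finite set of values.

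## 1 Introduction

A crowdsourcing platform must decide which workers can be trusted with which tasks, and a forecaster must decide which players are clear favorites against which opponents. In both cases the data are sparse, noisy observations of a matrix of success probabilities. Parametric models for this matrix can be too restrictive. A common alternative assumes only that the rows and columns can be ordered so that the matrix is monotone in both directions.

We consider the problem of recovering a *level set* of such a matrix $M\in[0,1]^{n\times d}$. Given a threshold $p$ and a tolerance $h$, we must separate the entries that are at least $p+h$ from those that are at most $p-h$. Graf et al. (2024) asked for the optimal number of mistakes, and whether it is attainable in polynomial time. They answered both questions up to a factor $\log^{7/2}(nd)$. This left open the exact order of the risk, and whether efficient estimators must lose a logarithmic factor.

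We show that the exact order is $\min\{nd,(n+d)/(\lambda h^2)\}$ and that efficiency costs only a constant factor. Recursive sorting methods lose logarithms in three ways: they take union bounds over rows, they divide the sample among many rounds, and they make new mistakes in every round. Our algorithm treats tied and untied rows differently, and likewise for columns. Untied rows are sorted almost without error from a very small share of the data, and they pass to the next round. Large groups of tied rows leave the recursion and are finished with a constant share of the data.

**Contributions.**

- We give a near-linear-time algorithm with $O((n+d)/(\lambda h^2))$ expected mistakes when $\lambda h^2\le1$ (Theorem 4.4). This determines the minimax risk up to constants.
- We prove a bound on the number of entries misplaced by sorting rows and columns simultaneously (Lemma 4.1). It requires no margin condition on $M$.
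- We remove the need to know $h$, and we remove the factor $\log^{5/2}(nd)$ from the permutation bound of Graf et al. (2024) (Corollary 4.6).

**Organization.** Section 2 reviews earlier work. Section 3 sets up the problem and records the lower bound. Section 4 presents the algorithm and its guarantees, and Section 5 concludes. The appendices contain further references, auxiliary lemmas and all proofs.

## 2 Related Work

Permuted monotone matrices were studied by Chatterjee (2015) and Shah et al. (2017), mainly in Frobenius loss. For that loss, Mao et al. (2020), Liu and Moitra (2020) and Pilliat et al. (2023, 2024) developed efficient methods that compare rows on adaptively chosen sets of columns. Carpentier and Verzelen (2025) survey the area.

The closest work is Graf et al. (2024), whose sampling model and losses we use. For $\sigma^2$-sub-Gaussian noise and $\lambda\le\log(nd)$, they obtain the classification risk
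$$O\big((1\vee\sigma^2)\log^{7/2}(nd)\,(n\vee d)/(\lambda h^2)\big).$$
The bound they derive from exponential-time least squares still carries a factor $\log^{3/2}(nd)$. The strategy of recursively localizing the boundary of a level set is theirs, and it builds on the papers above. Our additions are Lemma 4.1, the separation of tied from untied rows, and the accompanying allocation of the sample. Appendix A credits two other techniques that we use.

## 3 Problem Formulation and Lower Bound

### 3.1 Problem formulation

A matrix $M\in[0,1]^{n\times d}$ is *permuted bi-isotonic* if its rows and columns can be ordered so that it is nondecreasing along every row and every column. We fix one such pair of orders and call them the *true orders*. Strongly stochastically transitive tournament matrices are a special case.

Each cell $(i,j)$ is observed a $\mathrm{Poisson}(\lambda)$ number of times, independently across cells. Given their number, the observations of a cell are i.i.d., with mean $M_{ij}$ and fourth central moment at most $\sigma^4$. Binary responses satisfy this with $\sigma=1$.

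Fix $p\in[0,1]$ and $h\in(0,1]$, and put
$$\theta:=\frac{M-p}{h},\qquad k:=\max\Big\{1,\frac{(1+\sigma)^2}{\lambda h^2}\Big\}.$$
A cell is *high* if $\theta_{ij}\ge1$ and *low* if $\theta_{ij}\le-1$. The loss of a labeling $X\in\{0,1\}^{n\times d}$ is
$$\mathrm{Err}_{p,h}(X):=\#\{\text{high cells labeled }0\}+\#\{\text{low cells labeled }1\}.$$
The estimator knows $p,h,\lambda,\sigma$. We write $C,c$ for positive universal constants, and $\lesssim$ for inequality up to such a constant.

### 3.2 The lower bound

Graf et al. (2024) prove their lower bound for Gaussian noise. For completeness, we record the version for binary responses.

**Proposition 3.1 (Lower bound).** *Suppose that the responses are binary, $[p-h,p+h]\subseteq[1/4,3/4]$, and $\lambda h^2\le1$. For every estimator $X$, some permuted bi-isotonic $M$ satisfies*
$$\mathbb E\,\mathrm{Err}_{p,h}(X)\ge c\min\Big\{nd,\frac{n+d}{\lambda h^2}\Big\}.$$

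See Section C.1 for the proof.

## 4 Recursive Labeling Algorithm

The algorithm has three routines, called Bisect, Peel and Label. We first describe their common ingredients.

**Batches.** Each routine owns five batches of data for each *index* $u=1,2,\dots$. We assign the observations to batches independently, choosing any given batch of index $u$ with probability $q_u:=1/(30u^2)$. These probabilities sum to $\pi^2/12<1$, and unassigned observations are discarded. By Poisson thinning, the batches are independent. A batch of index $u$ gives the unbiased estimate
$$Y_{ij}:=\frac1{q_u\lambda h}\sum_{\text{observations }v\text{ of }(i,j)\text{ in the batch}}(v-p)$$
of $\theta_{ij}$. We call $\kappa:=k/q_u$ the *noise level* of the batch.

**Windows.** A *window* is a set of cells $I\times J$. We always write $a=|I|$ and $b=|J|$, and call $a+b$ the *size* of the window. Its row and column sums are
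$$R_i:=\sum_{j\in J}\theta_{ij},\qquad S_j:=\sum_{i\in I}\theta_{ij}.$$
Replacing $\theta$ by $Y$ gives estimates $\hat R_i=R_i+\xi_i$ and $\hat S_j=S_j+\zeta_j$. Sorting these increasingly, with ties broken in a fixed way, gives the *estimated ranks* $\hat r(i)$ and $\hat c(j)$. An index in parentheses denotes a true rank within the window.

**Crossings.** A point $(\alpha,\beta)\in[0,a]\times[0,b]$ is a *$\tau$-crossing* of the window if
$$\theta_{(x)(y)}\ge-\tfrac14\quad\text{whenever }x>\alpha+\tau a\text{ and }y>\beta+\tau b,$$
$$\theta_{(x)(y)}\le\tfrac14\quad\text{whenever }x<\alpha-\tau a\text{ and }y<\beta-\tau b.$$
Lemma B.3 uses two batches to compute a *candidate* crossing for every prescribed $\alpha$ and for every prescribed $\beta$.

**Cuts.** To *cut* a window at $(\alpha,\beta)$ with margins $(e,f)$, we assign label 1 on $\{\hat r>\alpha+e\}\times\{\hat c>\beta+f\}$ and label 0 on $\{\hat r<\alpha-e\}\times\{\hat c<\beta-f\}$. All other cells lie in one of the two *children*
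$$\{\hat r\ge\alpha-e\}\times\{\hat c\le\beta+f\},\qquad\{\hat r\le\alpha+e\}\times\{\hat c\ge\beta-f\}.$$
Their dimensions satisfy
$$a_1+a_2\le a+2e+1,\qquad b_1+b_2\le b+2f+1.\tag{1}$$
When two recursive calls label the same cell, we keep the first label. Throughout, $m_0$ is a sufficiently large universal constant.

### 4.1 Guarantee for elongated windows

A row can be badly misranked only if it is nearly tied with many other rows. By monotonicity, rows with nearly equal sums are close in $\ell_1$, so misranking them usually does no harm. The exception is a small corner whose rows and columns are both misranked. The next lemma bounds the area of this corner.

**Lemma 4.1 (Corner bound).** *Fix a window, numbers $\alpha,\beta\ge0$, and $\tau\in(0,1)$. Suppose that $\theta_{(x)(y)}\ge-1/2$ whenever $x>\alpha$ and $y>\beta$. Compute ranks from a batch of noise level $\kappa$, and assume that $\mu:=a\wedge b\ge\max\{\kappa,8/\tau\}$. Then the expected number of low cells with $\hat r>\alpha+3\tau a$ and $\hat c>\beta+3\tau b$ is at most*
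$$C\kappa\sqrt{ab/\tau}+C\,ab\,\tau^{-5}(\kappa/\mu)^2.$$

See Section C.2 for the proof. Reversing both orders and the sign of $\theta$ gives a mirrored bound for high cells. Our first routine applies these bounds repeatedly.

> **Algorithm 1: Bisect$(I\times J)$**
>
> 1. Set $m=(a\wedge b)/k$. If $m\le m_0$, label every cell 0 and return.
> 2. Set $\Lambda=\log_2m$ and $\tau=\Lambda^{-2}$. Use the Bisect batches of index $\lfloor4\Lambda\rfloor$.
> 3. From batches 1 and 2, compute a candidate $\tau$-crossing $(\alpha,\beta)$, prescribing $\alpha=a/2$ if $a\le b$ and $\beta=b/2$ otherwise.
> 4. Compute ranks from batch 3. Cut at $(\alpha,\beta)$ with margins $(4\tau a,4\tau b)$, and call Bisect on both children.

**Proposition 4.2 (Risk of Bisect).** *On any fixed window, the expected number of mistakes of Bisect is at most*
$$Ck(a+b)+Ck\sqrt{ab}\,\log_2^4\big(2+(a\wedge b)/k\big).$$

See Section C.3 for the proof. The bound already has the desired order when one side of the window exceeds the other by a sufficient polylogarithmic factor.

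### 4.2 Guarantee for nearly one-sided windows

Call a cell *contrary to label 1* if $\theta_{ij}<-1/2$, and *contrary to label 0* if $\theta_{ij}>1/2$. When few cells are contrary to a label $\iota$, only the extreme rows and columns need attention. The second routine keeps a rapidly decreasing fraction of them. Unlike Bisect, it uses its largest batches first.

> **Algorithm 2: Peel$(I\times J,\iota,A,\ell)$**, initially with $\ell=1$
>
> 1. If $ab\le A$, call Bisect and return.
> 2. Rank the rows and columns using the first Peel batch of index $\ell$, increasingly if $\iota=1$ and decreasingly if $\iota=0$.
> 3. Let $I'$ be the rows of rank at most $16^{-\ell}a$, and $J'$ the columns of rank at most $16^{-\ell}b$. Assign label $\iota$ on $(I\setminus I')\times(J\setminus J')$.
> 4. Call Peel$(I'\times J,\iota,A,\ell+1)$ and Peel$(I\times J',\iota,A,\ell+1)$.

Given $L>m_0k$, we use the parameters
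$$m=\frac Lk,\quad\Lambda=\log_2m,\quad s=L\Lambda^{-8},\quad A=L^2\Lambda^{-48},\quad\delta=\Lambda^{-146},\quad w=\delta L.\tag{2}$$

**Proposition 4.3 (Risk of Peel).** *Fix a window of size at most $L$ in which at most $L^2\Lambda^{-145}$ cells are contrary to $\iota$. The expected number of mistakes of Peel$(I\times J,\iota,A,1)$ is at most $Ck(a+b+s)$.*

See Section C.4 for the proof.

### 4.3 Minimax optimality

The main routine places the rows and columns in narrow bins according to their estimated sums. Rows in one bin are nearly identical. For a bin with many members, the uncertain cells therefore form two nearly one-sided windows, which Peel can finish. Once these bins are removed, the remaining rows and columns are accurately ranked and can be cut with negligible error.

> **Algorithm 3: Label$(I\times J)$**
>
> 1. Set $L=a+b$. If $L\le m_0k$, label every cell 0 and return. Otherwise define the parameters (2). If $a\wedge b\le s$, call Bisect and return.
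> 2. Use the Label batches of index $\lfloor4\Lambda\rfloor$. Compute sums and ranks from batch 1. Put row $i$ in row bin $\lfloor\hat R_i/w\rfloor$ and column $j$ in column bin $\lfloor\hat S_j/w\rfloor$. A bin with more than $s$ members is *crowded*. Members of the other bins are *free*.
> 3. Compute candidate $\delta$-crossings from batches 2 and 3. For each crowded row bin $T$, do the following, and proceed symmetrically for each crowded column bin.
>    - Let $\alpha_T$ be the midpoint of the estimated ranks of $T$, and let $(\alpha_T,\beta_T)$ be its candidate crossing.
>    - Give each cell $(i,j)\in T\times J$ the *provisional label* $\mathbf 1\{\hat c(j)>\beta_T\}$.
>    - Let $t_-$ and $t_+$ be the first and last column bins containing a column with $|\hat c(j)-\beta_T|\le s$. Call the column bins $t_--1,\dots,t_++1$ *near* $T$.
> 4. For each crowded row bin $T$, let $J_T$ consist of the free columns in bins near $T$, together with every crowded column bin $T'$ such that each of $T,T'$ is near the other. For each crowded column bin $T'$, let $I_{T'}$ consist of the free rows in bins near $T'$. Split $T\times J_T$ in two according to the provisional labels from $T$, and split $I_{T'}\times T'$ according to those from $T'$. Call Peel on each part, with that label and with $A$ from (2).
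> 5. Every other cell in a crowded row or column belongs to a crowded bin that its other bin is not near. Give it the provisional label from that crowded bin.
> 6. Let $I^\circ\times J^\circ$ be the window of free rows and free columns. If its shorter side is at most $s$, call Bisect on it. Otherwise:
>    - From batches 4 and 5, compute a candidate $\delta$-crossing of $I^\circ\times J^\circ$ at the midpoint of its longer side.
>    - Rank the free rows, and the free columns, among themselves by the sums from step 2.
>    - Cut $I^\circ\times J^\circ$ at the candidate with margins $(4s,4s)$, and call Label on both children.

**Theorem 4.4 (Optimal level set estimation).** *Let $\hat X$ be the output of Label$([n]\times[d])$. For every permuted bi-isotonic $M$,*
$$\mathbb E\,\mathrm{Err}_{p,h}(\hat X)\le C\,(n+d)\max\Big\{1,\frac{(1+\sigma)^2}{\lambda h^2}\Big\}.$$
*With $N$ observations, the algorithm uses $O(N+nd\log^2(n+d))$ arithmetic operations. In particular, under the conditions of Proposition 3.1,*
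$$\inf_X\sup_M\mathbb E\,\mathrm{Err}_{p,h}(X)\asymp\min\Big\{nd,\frac{n+d}{\lambda h^2}\Big\}.$$

See Section C.5 for the proof.

**Remark 4.5 (Where the logarithms go).** Up to summable terms, a call to Label makes $O(k)$ mistakes for each row or column that it removes. Its children never depend on the Peel batches. Every level of the recursion can therefore reuse the same constant share of the data for its crowded bins. Rows with unusually large noise are charged in expectation, so no union bound over rows is needed.

### 4.4 Unknown tolerance, permutations, and matrix estimation

Given estimated orders $\hat\pi$ and $\hat\eta$ of the rows and columns, arrange $M$ once by the true orders and once by $(\hat\pi,\hat\eta)$. The permutation loss $\mathcal L_{p,h}(\hat\pi,\hat\eta)$ of Graf et al. (2024) counts the positions where one arrangement is at least $p+h$ and the other is at most $p-h$.

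**Corollary 4.6.** *Let $\lambda\le1$ and $V:=(1+\sigma)^2(n+d)/\lambda$. There are polynomial-time estimators with the following guarantees.*

1. *For a given $p$, a single labeling $\hat X$ satisfies $\mathbb E\,\mathrm{Err}_{p,h}(\hat X)\le CV/h^2$ for every $h\in(0,1]$.*
2. *For given $p$ and $h$, we have $\mathbb E\,\mathcal L_{p,h}(\hat\pi,\hat\eta)\le CV/h^2$.*
3. *If the entries of $M$ lie in a known set of $K$ values, then $\mathbb E\|\hat M-M\|_F^2\le CK^2V$.*

See Section C.6 for the proof.

## 5 Discussion

We determined the minimax risk of level set estimation up to constants and attained it in near-linear time. The result concerns rates. Our constants, especially $m_0$, are very large, and we do not claim that the algorithm is practical as stated. Like that of Graf et al. (2024), our analysis relies on Poisson sampling to create independent batches. It would be interesting to treat exactly one observation per cell. The optimal polynomial-time Frobenius risk for general permuted bi-isotonic matrices is a separate question that we do not address.

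## A Additional related work

**Sorting by sums.** Ordering rows by their sums and then smoothing is analyzed by Chatterjee and Mukherjee (2019) and Shah et al. (2019). Lemma B.2 is the standard inequality behind this approach. Mao et al. (2018) sort in several stages, with a fresh subsample at each stage.

**Hidden cliques.** Feige and Ron (2010) and Dekel et al. (2014) repeatedly filter vertices by degree to remove the logarithm from the degree test for a planted clique. Peel uses the same principle, for a hidden set that is a staircase of unknown shape.

## B Additional theoretical components

### B.1 Constants and conditioning

We take $m_0$ so large that $\log_2m>4096$ and $m\ge C(\log_2m)^{C}$ for all $m>m_0$, for the finitely many constants $C$ that arise from Lemmas 4.1 and B.1–B.3. Those constants do not depend on $m_0$. Since $k\ge1$, the parameters (2) satisfy $w\ge1$ and $s\ge100w$.

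We show below that $m$ shrinks by a factor of at least $5/4$ from a Bisect or Label call to its children of the same routine. Since $\log_2(5/4)>1/4$, the index $\lfloor4\Lambda\rfloor$ strictly decreases. Order the batches as follows: Label batches by decreasing index, then Peel batches by increasing index, then Bisect batches by decreasing index. The event that a given position in the call tree has given arguments depends only on batches that precede the ones this call uses. We may therefore analyze each call with its window fixed. Different branches can share batches, which is harmless because we only add expectations.

### B.2 Noise and sorting

**Lemma B.1 (Fourth moments).** *For a batch of noise level $\kappa$ and a fixed set $B$ of at least $\kappa$ cells,*
$$\mathbb E\Big(\sum_{(i,j)\in B}(Y_{ij}-\theta_{ij})\Big)^4\le4(\kappa|B|)^2.$$

**Lemma B.2 (Sorting error).** *In any window,*
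$$\sum_{i,j}|\theta_{ij}-\theta_{(\hat r(i))j}|\le2\sum_i|\xi_i|,\qquad\sum_{i,j}|\theta_{ij}-\theta_{i(\hat c(j))}|\le2\sum_j|\zeta_j|.$$

**Lemma B.3 (Finding crossings).** *Let $\tau\in(0,1)$ and $\mu=a\wedge b\ge\max\{\kappa,8/\tau\}$. From two batches of noise level $\kappa$, one can compute a candidate for every $\alpha\in(0,a]$ and for every $\beta\in(0,b]$. With probability at least $1-C\tau^{-8}(\kappa/\mu)^2$, all these candidates are $\tau$-crossings.*

### B.3 Summing over a recursion tree

**Lemma B.4 (Accounting).** *Give each node $v$ of a finite rooted tree nonnegative numbers $\omega_v,\epsilon_v,g_v$. Suppose that the weights $\omega$ of the children of $v$ sum to at most $(1+\epsilon_v)\omega_v$. If $\sum\epsilon_v\le E$ and $\sum g_v\le G$ along every path from the root to a leaf, then*
$$\sum_vg_v\omega_v\le e^EG\,\omega_{\mathrm{root}}.$$

The four lemmas are proved in Section C.7.

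## C Proofs

### C.1 Proof of the lower bound

By symmetry, assume $n\ge d$. Let $x=\min\{d,\lfloor1/(\lambda h^2)\rfloor\}$, and draw independent fair bits $\omega_1,\dots,\omega_n$. Set $M_{ij}=p+h$ if $\omega_i=1$ and $j>d-x$, and set $M_{ij}=p-h$ otherwise. This matrix is permuted bi-isotonic.

Only the data in row $i$ depend on $\omega_i$. Their two possible laws have Kullback–Leibler divergence at most $\lambda x(2h)^2/(3/16)\le22$. A test between two laws with divergence $D$ has average error at least $e^{-D}/4$ (Tsybakov, 2009, Lemma 2.6). Each label $X_{ij}$ with $j>d-x$ is such a test. The Bayes risk is thus at least $e^{-22}nx/4$. ∎

### C.2 Proof of the corner bound

Identify rows and columns with their true ranks. We may assume $\alpha+3\tau a<a$ and $\beta+3\tau b<b$, since otherwise no cell is counted. Define
$$x_1=\lfloor\alpha+2\tau a\rfloor,\quad y_1=\lfloor\beta+2\tau b\rfloor,\quad\Delta_x=(R_{x_1}-R_x)_+,\quad\Delta'_y=(S_{y_1}-S_y)_+.$$

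*(a) The probability for one cell.* Suppose that $\Delta_x>0$ and $\hat r(x)>\alpha+3\tau a$. Then at least $\tau a$ rows $x'>x_1$ have $\hat R_{x'}\le\hat R_x$. Each of them satisfies $\xi_x-\xi_{x'}\ge\Delta_x$. Lemma B.1 gives $\mathbb E(\xi_x-\xi_{x'})^4\le64(\kappa b)^2$. Markov's inequality, applied to the number of such rows, yields
$$\mathbb P(\hat r(x)>\alpha+3\tau a)\le(D/\Delta_x)^4,\qquad D:=(64/\tau)^{1/4}\sqrt{\kappa b}.$$
The same holds for columns with $D':=(64/\tau)^{1/4}\sqrt{\kappa a}$. Put $z_{xy}=\max\{\Delta_x/D,\Delta'_y/D'\}$. A low cell $(x,y)$ is then counted with probability at most $\min\{1,z_{xy}^{-4}\}$.

*(b) The number of cells with small $z_{xy}$.* Let $z_*=\min\{\tau b/(4D),\tau a/(4D')\}$. We claim that
$$\#\{\text{low }(x,y):z_{xy}\le z\}\le16z^2DD'\qquad\text{for }0<z\le z_*.\tag{3}$$
Let $x_0\le x_1$ be the first row with $\Delta_{x_0}\le zD$, and let $y_0\le y_1$ be the first column with $\Delta'_{y_0}\le zD'$.

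There are at least $\tau b$ columns in $(\beta,y_1]$, and row $x_1$ is at least $-1/2$ on all of them. If $\theta_{x_0y_1}<-3/4$, then row $x_0$ is below $-3/4$ on all of them. This would give $\Delta_{x_0}>\tau b/4\ge zD$, a contradiction. Hence $\theta_{xy_1}\ge-3/4$ for every $x\ge x_0$.

A cell $(x,y)$ counted in (3) has $x\ge x_0$ and $y\ge y_0$, so $\theta_{xy_0}\le-1$. Row $x$ therefore contributes at least $1/4$ to
$$\sum_{x'}(\theta_{x'y_1}-\theta_{x'y_0})=\Delta'_{y_0}\le zD'.$$
All terms in this sum are nonnegative, so the counted cells occupy at most $4zD'$ rows. By symmetry, they occupy at most $4zD$ columns. This proves (3).

*(c) Summation.* We have $\min\{1,z^{-4}\}=\int_1^\infty4t^{-5}\mathbf 1\{z\le t\}\,dt$. Use (3) for $t\le z_*$ and the trivial count $ab$ for $t>z_*$. The expectation is at most $32DD'+ab\,z_*^{-4}$. Finally, $DD'=8\kappa\sqrt{ab/\tau}$ and $z_*^{-4}\lesssim\tau^{-5}(\kappa/\mu)^2$. ∎

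### C.3 Proof of the bound for Bisect

Consider a nonterminal call. Here $\kappa\lesssim k\Lambda^2$, and the size conditions of Lemmas 4.1 and B.3 hold by the choice of $m_0$. Condition on batches 1 and 2. If the candidate is a crossing, apply Lemma 4.1 at $(\alpha+\tau a,\beta+\tau b)$ and its mirrored version at $(\alpha-\tau a,\beta-\tau b)$. Otherwise, charge $ab$ mistakes. The expected number of mistakes in the cut is at most
$$Ck\Lambda^3\sqrt{ab}+Cab\,\Lambda^{20}/m^2\le Ck\Lambda^3\sqrt{ab}+k(a+b)\Lambda^{-2},\tag{4}$$
where we used $ab\le km(a+b)$. A terminal call makes at most $ab\le m_0k(a+b)$ mistakes.

The shorter side is cut at its midpoint, so each child has shorter side at most $0.8(a\wedge b)$. Hence $\Lambda$ falls by more than $1/4$ at each step. Summing over the nonterminal calls on any path gives
$$\sum\Lambda^{-2}\lesssim1,\qquad\sum\Lambda^3\lesssim\Lambda_{\mathrm{root}}^4.$$
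By (1), $a_1+a_2\le(1+9\tau)a$ and $b_1+b_2\le(1+9\tau)b$. Thus Lemma B.4 applies with $\epsilon=9\Lambda^{-2}$ to the weight $\omega=a+b$. By the Cauchy–Schwarz inequality, it also applies to $\omega=\sqrt{ab}$. The second weight sums the first term of (4). The first weight sums the other term and the terminal calls. ∎

### C.4 Proof of the bound for Peel

By symmetry, take $\iota=1$. Write $a\times b$ for the dimensions of the initial window and $a'\times b'$ for those of a call at depth $\ell$. There are at most $2^{\ell-1}$ calls at this depth, and each has
$$a'b'\le ab\prod_{u<\ell}16^{-u}.\tag{5}$$

*(a) Calls with $a'b'>A$.* Put $\tau=16^{-\ell}/4$. By (5), $16^{-(\ell-1)}\ge\Lambda^{-48}$. Hence $\tau\ge\Lambda^{-48}/64$ and $\ell\lesssim\log\Lambda$. We also have $a'\wedge b'\ge A/L=L\Lambda^{-48}$, so the size condition of Lemma 4.1 holds.

Suppose that $\theta_{(x)(y)}<-1/2$ for some $x>\tau a'$ and $y>\tau b'$. By monotonicity, the number of contrary cells would exceed
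$$\tau^2a'b'\ge L^2\Lambda^{-144}/4096>L^2\Lambda^{-145},$$
which is impossible. Thus Lemma 4.1 applies with $(\alpha,\beta)=(\tau a',\tau b')$. The expected number of mistakes in step 3 is at most
$$Ck\,\ell^24^\ell\sqrt{a'b'}+Ca'b'\Lambda^C/m^2\lesssim k\,\ell^24^\ell\sqrt{a'b'},$$
since $\sqrt{a'b'}\le L=km$. By (5), these calls contribute at most
$$Ck\sqrt{ab}\sum_{\ell\ge1}\ell^28^\ell2^{-\ell(\ell-1)}\lesssim k\sqrt{ab}.$$

*(b) Calls with $a'b'\le A$.* These are the leaves of the Peel recursion. A step at depth $\ell$ multiplies the total size by at most $1+16^{-\ell}$. It multiplies the sum of $(a'b')^{1/4}$ by at most $2\cdot16^{-\ell/4}\le1$. Therefore
$$\sum_{\text{leaves}}(a'+b')\lesssim a+b,\qquad\sum_{\text{leaves}}\sqrt{a'b'}\le A^{1/4}(ab)^{1/4}\le L\Lambda^{-12}.$$
By Proposition 4.2, the calls to Bisect contribute at most $Ck(a+b)+CkL\Lambda^{-8}=Ck(a+b+s)$. ∎

### C.5 Proof of the main theorem

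Consider a call to Label that passes step 1, and put $L^\circ=|I^\circ|+|J^\circ|$. The crowded bins have $L-L^\circ$ members in total.

*(a) A good event.* Call a row *regular* if $|\xi_i|<w/2$ and a column *regular* if $|\zeta_j|<w/2$, where the errors are those of batch 1. A cell is regular if its row and column both are. Let $\mathcal G$ be the event that all candidates computed in this call are crossings and that
$$\sum_i|\xi_i|+\sum_j|\zeta_j|\le w^2/2.\tag{6}$$
By Lemma B.1, the left side of (6) has $L^4$ norm at most $CL\sqrt{\kappa L}$, with $\kappa\lesssim k\Lambda^2$. Markov's inequality and Lemma B.3 give $\mathbb P(\mathcal G^c)\lesssim\Lambda^C/m^2$. Likewise, each row or column is irregular with probability at most $C(\kappa L)^2/w^4\lesssim\Lambda^C/m^2$. Since $L^2=kLm$,
$$ab\,\mathbb P(\mathcal G^c)+\mathbb E\,\#\{\text{irregular cells}\}\le kL\Lambda^{-2}.\tag{7}$$

In parts (b)–(e), assume $\mathcal G$. By (6), at most $w$ rows and columns are irregular. We also use the following fact, which holds because the estimated sums in question differ by more than $w$.

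> (∗) If two regular rows, or two regular columns, lie in bins whose indices differ by at least two, then their true order agrees with the order of the bins.

*(b) The cut makes no mistake on regular cells.* Let $i$ be a regular free row. Suppose that another free row precedes $i$ in the estimated order but follows it in the true order. By (∗), that row is irregular, or lies in the bin of $i$, or lies in the preceding bin. There are at most $w+2s\le3s$ such rows. The same bound holds in the opposite direction.

Thus the true and estimated ranks of $i$ within $I^\circ$ differ by at most $3s$, and the same is true for regular free columns. The cut has margins $4s$, and $\delta L\le s$. By the definition of a crossing, every regular cell that it labels 1 has $\theta_{ij}\ge-1/4$. Every regular cell that it labels 0 has $\theta_{ij}\le1/4$.

*(c) The rows of a crowded bin share a transition.* Let $T$ be a crowded row bin with index $t$. We claim that every regular $i\in T$ satisfies
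$$\theta_{i(y)}\ge-\tfrac38\ \text{ for }y>\beta_T+18w,\qquad\theta_{i(y)}\le\tfrac38\ \text{ for }y<\beta_T-18w.\tag{8}$$
Put $x=\lfloor\alpha_T+\delta a\rfloor+1$. The bins with index at most $t$ contain at least $\alpha_T+(s-1)/2-w\ge x$ regular rows. Each of these has true sum below $(t+3/2)w$, so $R_{(x)}<(t+3/2)w$. Also $R_i>(t-1/2)w$. Since any two rows are comparable entrywise,
$$\sum_y(\theta_{(x)(y)}-\theta_{i(y)})_+=(R_{(x)}-R_i)_+<2w.$$
The crossing gives $\theta_{(x)(y)}\ge-1/4$ for $y>\beta_T+w$. If the first part of (8) failed, then by monotonicity at least $16w$ terms of this sum would exceed $1/8$. This is a contradiction. The second part is symmetric.

*(d) Step 5 makes no mistake on regular cells.* Let $j$ be a regular column in a bin with index at least $t_++2$. Then $\hat c(j)>\beta_T+s$, so its provisional label is 1. By (∗), it truly follows every regular column of estimated rank at most $\beta_T+s$. Its true rank therefore exceeds
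$$\lfloor\beta_T+s\rfloor-w\ge\beta_T+18w.$$
By (8), the label is not a mistake for any regular row of $T$. Bins with index at most $t_--2$ are handled symmetrically, as are the labels from crowded column bins.

*(e) The windows sent to Peel are nearly one-sided.* We count the cells of $T\times J$ that are contrary to their provisional label.

- Irregular rows account for at most $wL$ such cells.
- Columns with $|\hat c(j)-\beta_T|\le18w$ account for at most $37wL$.
- By (8), every other contrary cell has $|\theta_{ij}-\theta_{i(\hat c(j))}|>1/8$. Lemma B.2 and (6) allow at most $8w^2$ of these.

The total is at most $46wL=46L^2\Lambda^{-146}\le L^2\Lambda^{-145}$. The same bound holds for crowded column bins. Hence Proposition 4.3 applies to every call in step 4.

*(f) Their total size is $O(L-L^\circ)$.* This part does not require $\mathcal G$. Apart from the four bins $t_--1,t_-,t_+,t_++1$, the bins near $T$ contain at most $2s+1$ columns in total. So at most six crowded bins are near $T$, and the bins near $T$ contain at most $7s\le7|T|$ free columns. The same bounds hold with rows and columns exchanged.

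In particular, a crowded column bin $T'$ is included in $J_T$ for at most six bins $T$, because each such $T$ must be near $T'$. The windows in step 4 therefore have total size $O(L-L^\circ)$. There are at most $2(L-L^\circ)/s$ of them. On $\mathcal G$, Proposition 4.3 bounds their conditional expected number of mistakes by $Ck(L-L^\circ)$.

Combining (7) with parts (b)–(f), the expected number of mistakes from steps 4 and 5 and from the cut is at most
$$Ck(L-L^\circ)+kL\Lambda^{-2}.\tag{9}$$

*(g) Summation.* Consider the tree of Label calls. A leaf makes at most $CkL$ expected mistakes. This is immediate when $L\le m_0k$. Otherwise the leaf calls Bisect on a window whose shorter side is at most $s$. By Proposition 4.2, this costs at most
$$CkL+Ck\sqrt{sL}\,\Lambda^4\lesssim kL,$$
in addition to at most (9).

Now consider an internal node. The longer side of $I^\circ\times J^\circ$ is cut at its midpoint, so each child has size at most $3L^\circ/4+5s\le0.8L$. Hence $\sum\Lambda^{-2}\lesssim1$ over the internal nodes of any path. By (1), the two children have total size at most $L^\circ+18s$.

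Weight each node by its size, and attach to each internal node an extra leaf of weight $L-L^\circ$. The children of an internal node now have total weight at most $(1+18\Lambda^{-8})L$. Apply Lemma B.4 with $g=k\Lambda^{-2}$ at internal nodes and $g=Ck$ at all leaves. By (9),
$$\mathbb E\,\mathrm{Err}_{p,h}(\hat X)\lesssim k(n+d).$$
The minimax statement follows from Proposition 3.1 and the trivial bound $nd$.

*(h) Running time.* Only $O(\log(n+d))$ batches are ever used. Their matrices can be formed in $O(N+nd\log(n+d))$ operations. Each routine has recursion depth $O(\log(n+d))$. The size bounds in Sections C.3 and C.4 and in parts (f) and (g) are deterministic. With Lemma B.4, they show that all calls together have size $O((n+d)\log(n+d))$. A single call takes $O(ab+(a+b)\log(n+d))$ operations, and $ab\le(a+b)(n\wedge d)$. Summing gives the stated bound. ∎

### C.6 Proof of the corollary

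For $g\in(0,1]$, let $X_g^+$ and $X_g^-$ be the outputs of Theorem 4.4 with tolerance $g/2$ and thresholds $p+g/2$ and $p-g/2$, respectively. If a threshold lies outside $[0,1]$, use the constant labeling that makes no mistakes. Since $\lambda\le1$, each labeling makes at most $CV/g^2$ expected mistakes.

*Part 1.* Let $g$ run through $1,1/2,1/4,\dots$, ending at the first value below $(n\wedge d)^{-1/2}$. For each cell, find the largest $g$ at which $X_g^+=1$ or $X_g^-=0$. Label the cell 1 if $X_g^+=1$ at that value, and label it 0 otherwise or if no such $g$ exists.

If $h<(n\wedge d)^{-1/2}$, then $V/h^2\ge nd$ and there is nothing to prove. Otherwise choose a grid value $g_0\in(h/2,h]$, and consider a cell on which no labeling with $g\ge g_0$ makes a mistake.

- If $M_{ij}\ge p+h$, then $X_g^-=1$ for all $g\ge g_0$ and $X_{g_0}^+=1$. The final label is 1.
- If $M_{ij}\le p-h$, then $X_g^+=0$ for all $g\ge g_0$ and $X_{g_0}^-=0$. The final label is 0.

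The risk is therefore at most $\sum_{g\ge g_0}CV/g^2\lesssim V/h^2$.

*Part 2.* Order the rows by their numbers of ones in $X_h^-$, and the columns by their numbers of ones in $X_h^+$. Let $\mathcal L_{\rm row}$ count the positions where replacing the true row order by the estimated one changes an entry from at most $p-h$ to at least $p$, or conversely. This count does not depend on how the columns are arranged. Define $\mathcal L_{\rm col}$ in the same way for the column order and the levels $p$ and $p+h$.

At a position where the true arrangement is at most $p-h$, change the row order first. At a position where it is at least $p+h$, change the column order first. Comparing the intermediate entry with $p$ gives
$$\mathcal L_{p,h}\le2(\mathcal L_{\rm row}+\mathcal L_{\rm col}).$$

It remains to bound $\mathcal L_{\rm row}$, since $\mathcal L_{\rm col}$ is symmetric. Let $o_i$ be the number of ones in row $i$ of $X_h^-$. For the $t$-th column from the top of the true order, let $H_t$ be the rows with entry at least $p$, and $G_t$ the rows with entry at most $p-h$. Put
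$$e_t=\#\{i\in H_t:o_i<t\},\qquad f_t=\#\{i\in G_t:o_i\ge t\}.$$
If row $i$ has $l_i$ entries that are at least $p$, it contributes $(l_i-o_i)_+$ to $\sum_te_t$. At least that many of those entries are labeled 0. The same argument applies to $f_t$, so $\sum_t(e_t+f_t)$ is at most the number of mistakes of $X_h^-$.

At least $|G_t|-f_t$ rows have $o_i<t$. Thus the bottom $|G_t|$ estimated positions contain at most $f_t$ rows with $o_i\ge t$, and hence at most $e_t+f_t$ rows of $H_t$. Similarly, the top $|H_t|$ positions contain at most $e_t+f_t$ rows of $G_t$. Therefore $\mathbb E\mathcal L_{\rm row}\le2\,\mathbb E\sum_t(e_t+f_t)\lesssim V/h^2$.

*Part 3.* Let the values be $v_1<\dots<v_K$, and put $g_t=v_{t+1}-v_t$. Let $X_t$ be the output of Theorem 4.4 with threshold $(v_t+v_{t+1})/2$ and tolerance $g_t/2$. Every cell is high or low for each of these problems. Set $\hat M=v_1+\sum_tg_tX_t$. By the Cauchy–Schwarz inequality,
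$$\mathbb E\|\hat M-M\|_F^2\le K\sum_tg_t^2\cdot CV/g_t^2\le CK^2V.\qquad∎$$

### C.7 Proofs of the auxiliary lemmas

**Proof of Lemma B.1.** Each observation $v$ satisfies $\|v-p\|_4\le1+\sigma$. The sum is a centered compound Poisson variable. For a batch with sampling fraction $q$, its second cumulant is at most $|B|(1+\sigma)^2/(q\lambda h^2)\le|B|\kappa$. Its fourth cumulant is at most $|B|(1+\sigma)^4/(q^3\lambda^3h^4)\le|B|\kappa^3$, because $h\le1$. The fourth moment is therefore at most $3(|B|\kappa)^2+|B|\kappa^3\le4(|B|\kappa)^2$. ∎

**Proof of Lemma B.2.** Any two rows are comparable entrywise, so their $\ell_1$ distance is the absolute difference of their sums. The first expression thus equals
$$\sum_i|R_i-R_{(\hat r(i))}|\le\sum_i|\xi_i|+\sum_i|\hat R_i-R_{(\hat r(i))}|.$$
The last sum is the $\ell_1$ distance between the sorted versions of $\hat R$ and $R$. Sorting does not increase $\ell_1$ distance, so it is at most $\sum_i|\xi_i|$. The proof for columns is identical. ∎

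**Proof of Lemma B.3.** We may assume $\kappa\le\tau^4\mu/8$, since otherwise the probability bound is trivial for large $C$. Divide the row ranks into consecutive groups with sizes in $[\tau a/8,\tau a/2]$, and divide the column ranks likewise. This gives at most $64\tau^{-2}$ blocks. Each has at least $\tau^2ab/64\ge\tau\mu/8\ge\kappa$ cells.

Sort the window using the first batch. By Lemmas B.1 and B.2, its $\ell_1$ distance from the truly sorted window has $L^4$ norm at most $Cab\sqrt{\kappa/\mu}$. This distance is at most $\tau^2ab/512$ except with probability $C\tau^{-8}(\kappa/\mu)^2$. In that case, corresponding block averages differ by at most $1/8$.

Next, average the second batch over each block. By Lemma B.1 and a union bound over blocks, all the resulting errors are at most $1/8$ except with probability $C\tau^{-4}(\kappa/\mu)^2$. On both events, every estimated average is within $1/4$ of the corresponding block average of the truly sorted window.

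Given $\alpha$, take the row group containing $\lceil\alpha\rceil$, and find its first block with a nonnegative estimated average. Let $\beta$ be the number of columns before this block, with $\beta=b$ if there is no such block.

- A cell with true ranks $x>\alpha+\tau a$ and $y>\beta+\tau b$ dominates this entire block. Its value is therefore at least $-1/4$.
- A cell with $x<\alpha-\tau a$ and $y<\beta-\tau b$ is dominated by the entire block ending at column $\beta$, whose estimated average is negative. Its value is therefore at most $1/4$.

Thus $(\alpha,\beta)$ is a $\tau$-crossing. The construction for a prescribed $\beta$ is symmetric. ∎

**Proof of Lemma B.4.** We use induction on the height. The claim is immediate for a single node. Otherwise, let the root have values $\omega,\epsilon,g$. Each subtree satisfies the hypotheses with $E-\epsilon$ and $G-g$. The total is therefore at most
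$$g\omega+e^{E-\epsilon}(G-g)(1+\epsilon)\omega\le e^EG\omega.\qquad∎$$
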